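\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A short convergence proof for the Bregman inertial forward-reflected-backward method}
\author{Claude}
\date{Autonomous unpublished manuscript}
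\maketitle

\begin{abstract}\noindent
We give a short, self-contained proof of Wang and Wang's global convergence theorem for the Bregman inertial forward-reflected-backward (BiFRB) method. The Kurdyka-\L ojasiewicz (KL) inequality is applied at an auxiliary point, obtained by lifting the new iterate to the previous level of the merit function. Each step is then bounded by one term of a telescoping series. The proof uses no uniformization lemma, no induction confining the iterates to a neighborhood, and no recursion between consecutive steplengths. It also gives more: the KL property at one cluster point suffices, and the length estimate holds with the original constant and exact modulus but without its additive term.
\end{abstract}

\section{Introduction}
Consider minimizing a possibly nonconvex sum
\begin{equation}\label{problem}
F=f+g\quad\text{over }\Rn,
\end{equation}
in which $f$ is proper and lower semicontinuous (lsc) and $\nabla g$ is Lipschitz. For this problem, Wang and Wang~\cite{WW} added inertia and a Bregman kernel to the forward-reflected-backward method of Malitsky and Tam~\cite{MT}; related inertial schemes appear in~\cite{OCBP,BCs}. Their main result~\cite[Theorem 3.20]{WW} concerns bounded BiFRB sequences. If a merit function $F(x)+\bar p\norm{x-y}^2$ has the generalized concave KL property, then such a sequence converges to a stationary point, and the length of its tails is explicitly bounded.

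\emph{Our aim is to prove this theorem, including its explicit bound, by a simpler argument.} The usual proofs of such results must overcome two obstacles.

The first is a lag. An implicit step supplies a small subgradient at the new iterate, whose merit value is the lower end of the interval just traversed. Telescoping requires one at the upper end. Since~\cite{AB}, the usual remedy has been to combine two iterations and resolve the resulting nonlinear recursion between steplengths. The second obstacle is that the KL inequality is local. One either confines the iterates to a neighborhood by induction, as in Attouch, Bolte and Svaiter~\cite{ABS}, or studies the whole cluster set and uniformizes the inequality over it, as in Bolte, Sabach and Teboulle~\cite{BST}. The proofs in~\cite{WW,Ochs} follow the second route, and both routes remain in use; see, e.g.,~\cite{QMLM,Tao}.

Our \emph{main contribution} is to remove both obstacles. The second argument of the merit function is free, so we choose it to place the new iterate on the previous merit level (Lemma~\ref{lem:lift}). This eliminates the lag. The resulting one-step estimate shows that a truncated distance to a cluster point, minus the desingularized merit gap, is monotone, whether or not the iterates are near that point. Convergence follows at once (Theorem~\ref{thm:main}). No result of~\cite{WW} and no abstract convergence theorem is used. Remark~\ref{rem:compare} identifies the ingredients taken from earlier work.

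Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} contains the proof. Sections~\ref{sec:step} and~\ref{sec:rate}, which the main theorem does not need, recover the fixed stepsize rules and convergence rates of~\cite{WW}. Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:prelim}
All norms are Euclidean, including those on product spaces. For a proper lsc function $G$ and $x\in\dom G$, we write $v\in\hat\partial G(x)$ if
\[G(x')\geq G(x)+\ip{v}{x'-x}+o(\norm{x'-x}).\]
The limiting subdifferential~\cite[Definition 8.3]{RW} is denoted by $\partial G$. The only property of it that we need is $\hat\partial G(x)\subseteq\partial G(x)$.

For a $C^1$ function $q$, put
\[D_q(x,y)=q(x)-q(y)-\ip{\nabla q(y)}{x-y}=\int_0^1\ip{\nabla q(y+t(x-y))-\nabla q(y)}{x-y}\,dt.\]
The integral shows that
\begin{equation}\label{breg}
|D_q(x,y)|\leq\frac{\ell}{2}\norm{x-y}^2,\qquad\text{respectively}\qquad D_q(x,y)\geq\frac{\sigma}{2}\norm{x-y}^2,
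\end{equation}
when $\nabla q$ is $\ell$-Lipschitz, respectively when $q$ is $\sigma$-strongly convex.

\begin{defn}[\cite{WWmod}]\label{def:KL}
Let $G$ be proper and lsc, and let $\bar w\in\dom\partial G$.

(i) $G$ has the \emph{generalized concave KL property} at $\bar w$ if there are $\varepsilon>0$, $\eta\in(0,\infty]$ and a concave, strictly increasing $\varphi:[0,\eta)\to\R_+$ with $\varphi(0+)=\varphi(0)=0$ such that
\begin{equation}\label{KL}
\varphi'_-\big(G(w)-G(\bar w)\big)\cdot\dist\big(0,\partial G(w)\big)\geq1
\end{equation}
whenever $\norm{w-\bar w}<\varepsilon$ and $0<G(w)-G(\bar w)<\eta$. Here $\varphi'_-$ is the left derivative.

(ii) The associated \emph{exact modulus} is $\tilde\varphi(t)=\int_0^t\psi(r)\,dr$ for $t\in[0,\eta)$, where
\begin{equation}\label{psi}
\psi(t)=\sup\Big\{\frac1{\dist(0,\partial G(w))}:\ \norm{w-\bar w}<\varepsilon,\ \ t\leq G(w)-G(\bar w)<\eta\Big\}\qquad(0<t<\eta).
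\end{equation}
The conventions are $\dist(0,\emptyset)=\infty$, $1/\infty=0$ and $\sup\emptyset=0$.
\end{defn}

Both $\psi$ and $\varphi'_-$ are nonincreasing, and~\eqref{KL} gives $0\leq\psi\leq\varphi'_-$. Hence $\tilde\varphi$ is well defined and nondecreasing, and $0\leq\tilde\varphi\leq\varphi$. In particular, $\tilde\varphi(0+)=0$.

\section{The BiFRB method and its abstract convergence}\label{sec:main}
\subsection{The method and its merit function}
The following hypotheses are in force throughout.

\begin{assumption}\label{ass:standing}
The function $f:\Rn\to(-\infty,\infty]$ is proper and lsc, $g:\Rn\to\R$ has an $L$-Lipschitz gradient, and $\inf F>-\infty$. The kernel $h:\Rn\to\R$ is $\sigma$-strongly convex and has an $L_h$-Lipschitz gradient.
\end{assumption}

\begin{algorithm}[BiFRB~\cite{WW}]
Take $x_{-1},x_0\in\Rn$, stepsizes $(\lambda_k)_{k\geq-1}$ in $[\underline\lambda,\overline\lambda]\subset(0,\infty)$, and inertial parameters $(\alpha_k)_{k\geq0}$ in $[0,1)$. For $k\geq0$, let
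\begin{align*}
y_k&=x_k+\lambda_{k-1}\big(\nabla g(x_{k-1})-\nabla g(x_k)\big),\\
x_{k+1}&\in\argmin_{x\in\Rn}\Big\{f(x)+\Big\langle x-y_k,\nabla g(x_k)+\frac{\alpha_k}{\lambda_k}(x_{k-1}-x_k)\Big\rangle+\frac1{\lambda_k}D_h(x,y_k)\Big\}.
\end{align*}
\end{algorithm}

We fix a sequence $(x_k)$ generated in this way. The prox-boundedness conditions of~\cite{WW} serve only to ensure that one exists. Put $a=(L_h-\sigma)L^2\geq0$. Starting from some $p_{-1}\in\R$, the merit function parameters of~\cite{WW} are
\begin{equation}\label{param}
p_k=\frac{a\lambda_{k-1}^2+\sigma-\lambda_kL}{2\lambda_k}-p_{k-1},\qquad
M_{1,k}=p_{k-1}-\frac{\alpha_k+\sigma L\lambda_{k-1}+a\lambda_{k-1}^2}{2\lambda_k}.
\end{equation}

\begin{assumption}\label{ass:param}
$\liminf_{k}M_{1,k}>0$, and there is $\bar p\in\R$ with $p_k\leq\bar p$ for all $k$.
\end{assumption}

We impose Assumption~\ref{ass:param} for the rest of this section and set $m=\frac34\liminf_kM_{1,k}$. Then
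\begin{equation}\label{m}
0<m\leq M_{1,k}\leq p_{k-1}\leq\bar p\qquad\text{for all large }k,
\end{equation}
so the further condition $\liminf_kp_k\geq0$ of~\cite[Assumption 3.12]{WW} is automatic. The constant in~\cite[Theorem 3.20]{WW} is
\[
C=\frac{2\sqrt2\,N}{\liminf_kM_{1,k}},\quad\text{where}\quad
N=\max\{P+6\bar p,\,Q\},\quad P=\frac{L_h}{\underline\lambda}+L,\quad Q=\frac{L_hL\overline\lambda+1}{\underline\lambda}.
\]
The merit functions are $H_p(x,y)=F(x)+p\norm{x-y}^2$. We abbreviate
\[z_k=(x_{k+1},x_k),\qquad E_k=H_{p_k}(z_k),\qquad d_k=\norm{x_{k+1}-x_k},\qquad s_k=\norm{z_k-z_{k-1}}.\]
Note that $s_k^2=d_k^2+d_{k-1}^2$ and $\norm{y_k-x_k}\leq\lambda_{k-1}Ld_{k-1}$.

\subsection{Abstract function value convergence}
Up to an additive constant, the function minimized by $x_{k+1}$ is $F+R_k$, where
\[R_k(x)=\frac1{\lambda_k}D_h(x,y_k)-D_g(x,x_k)-\frac{\alpha_k}{\lambda_k}\ip{x-x_k}{x_k-x_{k-1}}.\]
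Thus $x_{k+1}\in\dom F$, and
\begin{equation}\label{min}
(\forall x\in\Rn)\qquad F(x_{k+1})\leq F(x)+R_k(x)-R_k(x_{k+1}).
\end{equation}

\begin{lemma}\label{lem:value}
\emph{(i)} $E_k\leq E_{k-1}-M_{1,k}s_k^2$ for $k\geq1$. Hence $(E_k)$ is eventually nonincreasing with a finite limit $\mu$, and $s_k\to0$.

\emph{(ii)} Every cluster point $x^*$ of $(x_k)$ satisfies $F(x^*)=\mu$ and $0\in\hat\partial F(x^*)$.
\end{lemma}

\begin{proof}
(i) Let $r=\norm{y_k-x_k}$, so that $\norm{x_{k+1}-y_k}\geq|d_k-r|$. Take $x=x_k$ in~\eqref{min} and apply~\eqref{breg}. Then use $r\leq\lambda_{k-1}Ld_{k-1}$ and $2d_kd_{k-1}\leq s_k^2$, and finally~\eqref{param}:
\begin{align*}
2\lambda_k\big(F(x_{k+1})-F(x_k)\big)
&\leq L_hr^2-\sigma(d_k-r)^2+\lambda_kLd_k^2+2\alpha_kd_kd_{k-1}\\
&\leq a\lambda_{k-1}^2d_{k-1}^2-(\sigma-\lambda_kL)d_k^2+(\alpha_k+\sigma L\lambda_{k-1})s_k^2\\
&=2\lambda_k\big(p_{k-1}d_{k-1}^2-p_kd_k^2-M_{1,k}s_k^2\big).
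\end{align*}
This is the stated inequality. By~\eqref{m}, $\inf F\leq E_k\leq E_{k-1}-ms_k^2$ for large $k$, which gives the rest.

(ii) By (i) and~\eqref{m}, $F(x_{k+1})=E_k-p_kd_k^2\to\mu$. Along a subsequence on which $x_k\to x^*$, the points $x_{k-1}$, $x_{k+1}$ and $y_k$ also tend to $x^*$. Along it,~\eqref{breg} gives $R_k(x_{k+1})\to0$ and $\limsup R_k(x)\leq\frac P2\norm{x-x^*}^2$. Lower semicontinuity and~\eqref{min} now yield
\[(\forall x\in\Rn)\qquad F(x^*)\leq\mu\leq F(x)+\frac P2\norm{x-x^*}^2.\]
This shows that $0\in\hat\partial F(x^*)$, and the choice $x=x^*$ gives $F(x^*)=\mu$.
\end{proof}

\subsection{Abstract sequential convergence}
For large $k$, define $\rho_k\geq0$ by
\begin{equation}\label{rho}
m\rho_k^2=E_{k-1}-E_k.
\end{equation}
Lemma~\ref{lem:value}(i) gives $s_k\leq\rho_k\to0$. The key step is to find a point on the \emph{previous} level $E_{k-1}$ that has a subgradient of size $O(\rho_k)$.

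\begin{lemma}[lifting]\label{lem:lift}
For every large $k$ there is $u_k\in\Rn$ with $\norm{u_k}\leq\sqrt2\rho_k$ such that $w_k=(x_{k+1},x_{k+1}-u_k)$ satisfies
\[H_{\bar p}(w_k)=E_{k-1}\qquad\text{and}\qquad\dist\big(0,\partial H_{\bar p}(w_k)\big)\leq mC\rho_k.\]
\end{lemma}

\begin{proof}
By~\eqref{m}, the number $E_{k-1}-F(x_{k+1})=m\rho_k^2+p_kd_k^2$ lies in $[0,2\bar p\rho_k^2]$. Choose any $u_k$ for which $\bar p\norm{u_k}^2$ equals this number. Then $\norm{u_k}\leq\sqrt2\rho_k$ and $H_{\bar p}(w_k)=E_{k-1}$.

Since $R_k$ is differentiable,~\eqref{min} shows that $v_k=-\nabla R_k(x_{k+1})$ belongs to $\hat\partial F(x_{k+1})$. Differentiating the three terms of $R_k$, we get
\[\norm{v_k}\leq\frac{L_h}{\lambda_k}\norm{x_{k+1}-y_k}+Ld_k+\frac{\alpha_k}{\lambda_k}d_{k-1}\leq Pd_k+Qd_{k-1}\leq\sqrt2N\rho_k.\]
Adding the gradient of the quadratic term gives $(v_k,0)+2\bar p(u_k,-u_k)\in\hat\partial H_{\bar p}(w_k)$. Because $6\bar p\leq N$, the norm of this vector is at most
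\[\big(\sqrt2N+4\bar p\big)\rho_k\leq\Big(\sqrt2+\frac23\Big)N\rho_k\leq\frac{3\sqrt2}{2}N\rho_k=mC\rho_k.\qedhere\]
\end{proof}

\begin{theorem}[global convergence of BiFRB]\label{thm:main}
Let Assumptions~\ref{ass:standing} and~\ref{ass:param} hold, and let $x^*$ be a cluster point of a BiFRB sequence $(x_k)$. Suppose that $H_{\bar p}$ has the generalized concave KL property at $z^*=(x^*,x^*)$, with $\varepsilon$, $\eta$ and exact modulus $\tilde\varphi$ as in Definition~\ref{def:KL}.

\emph{(i)} The sequence $(z_k)$ has finite length and converges to $z^*$. More precisely, for all large $i$,
\begin{equation}\label{length}
\sum_{k=i}^\infty\norm{z_{k+1}-z_k}\leq C\tilde\varphi\big(H_{p_i}(z_i)-F(x^*)\big).
\end{equation}

\emph{(ii)} The sequence $(x_k)$ has finite length and converges to $x^*$, and $0\in\hat\partial F(x^*)\subseteq\partial F(x^*)$.
\end{theorem}

\begin{proof}
Put $e_k=E_k-F(x^*)=E_k-H_{\bar p}(z^*)$. By Lemma~\ref{lem:value}, $e_k$ eventually decreases to $0$. We consider only indices so large that Lemma~\ref{lem:lift} applies, $\norm{u_k}<\varepsilon/4$, and $0\leq e_k\leq e_{k-1}<\eta$. Then $V_k=C\tilde\varphi(e_k)$ is nonincreasing and tends to $0$. We claim that
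\begin{equation}\label{onestep}
\norm{x_{k+1}-x^*}<\varepsilon/2\quad\Longrightarrow\quad s_k\leq V_{k-1}-V_k.
\end{equation}
Indeed, the premise gives $\norm{w_k-z^*}<\varepsilon/\sqrt2+\varepsilon/4<\varepsilon$. For each $t\in(e_k,e_{k-1})$, the point $w_k$ is therefore admissible in the supremum~\eqref{psi}, so $1\leq mC\rho_k\psi(t)$. Integrating over this interval, whose length is $m\rho_k^2$, gives
\[\rho_k^2\leq\rho_k(V_{k-1}-V_k).\]
Since $s_k\leq\rho_k$ and $V_{k-1}\geq V_k$, the claim follows.

Now let $\tau_k=\min\{\norm{x_{k+1}-x^*},\varepsilon/2\}$. For every large $k$,
\[\tau_{k-1}-\tau_k\leq V_{k-1}-V_k.\]
If $\tau_k<\varepsilon/2$, this follows from~\eqref{onestep}, because the left side is at most $d_k\leq s_k$. If $\tau_k=\varepsilon/2$, the left side is at most $0$. Thus $\tau_k-V_k$ is eventually nondecreasing. It has a subsequence tending to $0$, because $x^*$ is a cluster point, so it tends to $0$. Hence $\tau_k\to0$, that is, $x_k\to x^*$.

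The premise of~\eqref{onestep} therefore holds for all large $k$, and summing over $k>i$ gives~\eqref{length}. The remaining assertions follow from $d_k\leq s_k$ and Lemma~\ref{lem:value}(ii).
\end{proof}

\begin{remark}[the theorem of Wang and Wang]
In~\cite[Theorem 3.20]{WW}, the sequence $(z_k)$ is bounded and $H_{\bar p}$ has the generalized concave KL property on its entire cluster set $\omega(z_{-1})$. Boundedness provides a cluster point $x^*$ of $(x_k)$, and $(x^*,x^*)\in\omega(z_{-1})$ since $d_k\to0$. So Theorem~\ref{thm:main} applies, and $\omega(z_{-1})=\{z^*\}$. The setwise exact modulus used in~\cite{WW} is defined by~\eqref{psi} with $\dist(w,\omega(z_{-1}))$ in place of $\norm{w-z^*}$, so it coincides with our $\tilde\varphi$. The bound stated there is~\eqref{length} with the extra term $\norm{z_i-z_{i-1}}$ on the right. Every assertion of that theorem thus follows, with the same constant $C$.
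\end{remark}

\begin{remark}[comparison to known results]\label{rem:compare}
(i) (What is borrowed.) The merit functions and the inequality in Lemma~\ref{lem:value}(i) are due to Wang and Wang~\cite{WW}, and the bound on $v_k$ is essentially theirs. Testing the subproblem at a cluster point is standard~\cite{ABS,BST}. Writing the subproblem as $F$ plus a smooth term follows~\cite[Section 3.1]{WTOW}. The conclusion of~\eqref{onestep} is an inequality of Caristi type~\cite{Caristi}. For explicit gradient methods, which have no lag, such an inequality is the discrete form of \L ojasiewicz's argument given in~\cite{AMA}.

(ii) (What is removed.) The proof in~\cite{WW} first shows that the cluster set is compact and attracts the sequence. It then invokes a lemma from~\cite{WWmod}, which uniformizes the KL property by a covering argument and shows that $\tilde\varphi$ is itself a concave desingularizing function. After treating finite termination separately, it derives and resolves a recursion of the form $s_{k+1}^2\leq s_k(V_k-V_{k+1})$. Stationarity is obtained from the closedness of the limiting subdifferential. None of these steps occurs above. The route of~\cite{ABS,OCBP} also needs only one cluster point, but it keeps the recursion and carries its partial sums through an induction that confines the iterates. Here the choice of $u_k$ replaces the recursion, and the monotonicity of $\tau_k-V_k$ replaces both uniformization and induction.

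(iii) (Envelopes.) The analyses closest in spirit to Lemma~\ref{lem:lift} are those based on value functions and envelopes~\cite{BP,TSP,WTOW}. The last of these treats a variant of BiFRB with inertia in the dual space. They apply the KL inequality to an auxiliary function built from the subproblem, which can also remove the lag. That function depends on the algorithm, and its KL property and subgradients require their own treatment. The lifting uses only $H_{\bar p}$, and we are not aware of an earlier use of it.
\end{remark}

\section{Stepsize strategies}\label{sec:step}
For a constant stepsize, Assumption~\ref{ass:param} can be verified by starting~\eqref{param} at its fixed point.

\begin{proposition}[fixed stepsize]
Let $\lambda_k\equiv\lambda>0$, and suppose that
\begin{equation}\label{step}
a\lambda^2+(2\sigma+1)L\lambda<\sigma-2\limsup_{k\to\infty}\alpha_k.
\end{equation}
Then Assumption~\ref{ass:param} holds with $p_{-1}=\bar p=(a\lambda^2+\sigma-\lambda L)/(4\lambda)$.
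\end{proposition}

\begin{proof}
By~\eqref{param}, $p_k=\bar p$ and $4\lambda M_{1,k}=\sigma-2\alpha_k-(2\sigma+1)L\lambda-a\lambda^2$ for all $k\geq0$.
\end{proof}

\begin{remark}
If $\sigma>2$ and $a\lambda^2+(2\sigma+1)L\lambda<\sigma-2$, then~\eqref{step} holds for every choice of $\alpha_k\in[0,1)$, including Nesterov's. This contains the inertia-independent rule of~\cite[Proposition 4.2]{WW}. For $h=\norm{\cdot}^2/2$, condition~\eqref{step} reads $3L\lambda<1-2\limsup_k\alpha_k$, which contains~\cite[Corollary 4.5]{WW}.
\end{remark}

\section{Convergence rates}\label{sec:rate}
The lifted points also give the rates of~\cite[Theorems 5.2 and 5.3]{WW}, which follow the pattern established in~\cite{AB}.

\begin{corollary}
In Theorem~\ref{thm:main}, suppose that~\eqref{KL} holds with $\varphi(t)=ct^{1-\theta}$, where $c>0$ and $\theta\in[0,1)$. Let $e_k=H_{p_k}(z_k)-F(x^*)$.

\emph{(i)} If $\theta=0$, then $e_k=0$ and $z_k=z^*$ for all large $k$.

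\emph{(ii)} If $0<\theta\leq1/2$, then $e_k$ and $\norm{z_k-z^*}$ are $O(q^k)$ for some $q\in(0,1)$.

\emph{(iii)} If $\theta>1/2$, then $e_k=O\big(k^{-\frac1{2\theta-1}}\big)$ and $\norm{z_k-z^*}=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big)$.
\end{corollary}

\begin{proof}
Let $k$ be large. By~\eqref{length}, $\norm{z_k-z^*}\leq Cce_k^{1-\theta}$, so it suffices to bound $e_k$. We may assume that $e_k>0$ for all large $k$. Since $w_k\to z^*$, inequality~\eqref{KL} at $w_k$ gives $e_{k-1}^\theta\leq cmC\rho_k$. By~\eqref{rho},
\[e_{k-1}-e_k\geq\kappa e_{k-1}^{2\theta},\qquad\text{where }\kappa=(mc^2C^2)^{-1}.\]
For $\theta=0$, this contradicts $e_k\to0$. For $0<\theta\leq1/2$, it gives $e_k\leq(1-\kappa)e_{k-1}$ once $e_{k-1}\leq1$. For $\theta>1/2$, the convexity of $t\mapsto t^{1-2\theta}$ gives $e_k^{1-2\theta}-e_{k-1}^{1-2\theta}\geq(2\theta-1)\kappa$, and we sum over $k$.
\end{proof}

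\section{Conclusions}\label{sec:end}
The convergence theorem for BiFRB follows from the minimality inequality~\eqref{min} and one application of the KL inequality per iteration, made on the previous merit level. This also removes the additive term from the length estimate. The lifting relies on the free variable in a quadratic merit function, so it is natural to ask which other inertial methods admit the same simplification. It would also be of interest to find an analogue for merit functions whose quadratic term is replaced by a general Bregman distance.

\end{document}
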